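\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Stability Proof of Newton Nonholonomic\\ Source Seeking for Quadratic Distance-Dependent Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Todorovski and Krsti\'c introduced a Newton-based source seeker for the unicycle and analyzed it by second-order Lie bracket averaging. We give a short, self-contained proof of their theorem: on a map that is quadratic in the distance from the source, the seeker is semiglobally practically asymptotically stable for positive initial values of its Riccati filter. After one explicit substitution, every large term of the closed loop changes sign over half a probing period. A single integration by parts then leaves a damped oscillator and two linear filters. The proof covers every gain exponent $p\in(1/2,1)$. For large probing frequency $\omega$, it also gives exponential convergence to a residual set of size $O(\omega^{p-1}+\omega^{1-2p})$.
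\end{abstract}

\section{Introduction}

We prove the stability theorem for Newton source seeking \cite[Thm.~1]{TK}, under its original hypotheses, using only calculus and scalar linear differential inequalities. No Lie bracket is computed, and no averaging or stability theorem is invoked.

\textit{Background:}
Source seeking with a unicycle that turns at a constant rate and tunes its forward velocity goes back to Zhang et al.\ \cite{Zhang}. Its speed of convergence depends on the unknown Hessian of the map. In extremum seeking (ES), Ghaffari et al.\ \cite{GKN} removed such a dependence with a Riccati filter that estimates the inverse Hessian. Later studies of this filter, without a vehicle model, address practical stability \cite{McN} and bounded update rates \cite{Karimi}.

Todorovski and Krsti\'c \cite{TK} combined the two designs, and theirs is the only earlier proof of the resulting theorem that we know. It rests on the second-order Lie bracket approximation theorem of Labar et al.\ \cite{Labar}. The averaged system is found from twelve iterated integrals and six brackets. Its stability is then shown with a logarithmic Lyapunov function and an input-to-state stable cascade.

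Lie bracket approximations are known to be closely related to classical averaging \cite{Durr,PE}. In particular, when the probing motion has a fixed amplitude, one can subtract it from the position and average to first order \cite{SD,Zhang}. For the Newton seeker this subtraction is not enough. The amplitude $a$ tends to zero as the frequency grows, and the Riccati filter is driven with a gain of order $a^{-2}$.

\textit{Contribution:}
We subtract one more oscillation, from the reciprocal of the Riccati state. This cancels the term of order $a^{-2}$ exactly. All the terms of order $a^{-1}$ have zero mean by a half-period symmetry, so one integration by parts removes them together, whatever the exponent $p\in(1/2,1)$. Besides the theorem of \cite{TK}, we obtain an exponential bound for the closed loop itself, on compact sets of initial conditions and for large frequencies. The argument includes the exponents $p\le 5/8$, for which a hypothesis of the averaging lemma stated in \cite{TK} is not met (Remark~\ref{rem:p}).

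The remaining ingredients are borrowed. The rotating frame and, up to a change of variables, the averaged system are those of \cite{TK}. That the reciprocal of the Riccati state obeys a linear filter is the idea behind the design in \cite{GKN}. The integration by parts is the near-identity transformation of classical averaging \cite[Sec.~10.4]{Khalil}, and adding a cross term to the energy of an oscillator is a textbook device \cite[Ch.~4]{Khalil}.

\textit{Organization:}
Section~\ref{sec:prelim} fixes the stability notion and Section~\ref{sec:problem} describes the problem. Section~\ref{sec:newton} recalls the seeker and proves the theorem. The averaging computation is carried out in the Appendix.

\textit{Notation:}
We write $|\cdot|$ for the Euclidean norm and $e_2=[0,1]^\top$. The \emph{design constants} are $\alpha,\omega_0,\omega_d,h>0$ and $p\in(1/2,1)$. The constants implied by $O(\cdot)$, and the thresholds implied by ``for large $\omega$'', depend only on the design constants and on a size parameter $R$. They never depend on the solution or on the time interval.

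\section{Preliminaries: Semiglobal Practical Stability}
\label{sec:prelim}

The closed loop has the state $\chi=(x,d,\nu)$ in $D=\R^2\times(0,\infty)\times\R$ and depends on a frequency $\omega$. A neighborhood is open and connected. We call it \emph{bounded} if its closure is a compact subset of $D$. Equivalently, it is bounded in the coordinates $(x,\ln d,\nu)$, which is how the following notion from \cite{Labar} is applied in \cite{TK}.

\begin{definition}
\label{def:s}
A point $\chi^*\in D$ is semi-globally practically uniformly asymptotically stable (\textbf{sGPUAS}) on $D$ if the following holds. Given bounded neighborhoods $\mathcal B,\mathcal V$ of $\chi^*$, one can find bounded neighborhoods $\mathcal Q\subset\mathcal B$ and $\mathcal W\supset\mathcal V$ of $\chi^*$, and $\omega^*>0$, such that each $\omega>\omega^*$ admits a $t_1\ge0$ for which, at every initial time $t_0\in\R$:
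\begin{enumerate}
\item (Boundedness) $\chi(t_0)\in\mathcal V$ implies $\chi(t)\in\mathcal W$ for $t\ge t_0$;
\item (Stability) $\chi(t_0)\in\mathcal Q$ implies $\chi(t)\in\mathcal B$ for $t\ge t_0$;
\item (Practical convergence) $\chi(t_0)\in\mathcal V$ implies $\chi(t)\in\mathcal B$ for $t\ge t_0+t_1$.
\end{enumerate}
\end{definition}

\section{Unicycle Source Seeking Problem}
\label{sec:problem}

A vehicle with position $x\in\R^2$ and heading $\theta$ moves according to
\begin{equation}
\dot x=u_1\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad \dot\theta=u_2 .
\end{equation}
It does not know its position, but it measures the value $F(x)$ of a field.

\begin{assumption}[Quadratic distance-dependent field]
\label{ass:F}
For some unknown $x^*\in\R^2$, $F^*\in\R$ and $H>0$,
\begin{equation}
F(x)=F^*-\tfrac12H|x-x^*|^2 .
\end{equation}
\end{assumption}

The velocities $u_1$ and $u_2$ must bring the vehicle to the source $x^*$ from this measurement alone.

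\section{Newton-based Source Seeking}
\label{sec:newton}

\subsection{Design}

The seeker of \cite{TK} turns uniformly, $\theta=\omega_0t$, and its closed loop is
\begin{subequations}
\label{eq:loop}
\begin{align}
\dot x&=\Big[c\,d\,(F(x)-\nu)\sin\omega t+\tilde\alpha\cos\omega t\Big]
\begin{bmatrix}\cos\omega_0t\\ \sin\omega_0t\end{bmatrix},\\
\dot d&=\omega_d\,d\Big(1-d\,\frac{8\omega^2}{\tilde\alpha^2}(F(x)-\nu)\cos2\omega t\Big),\\
\dot\nu&=h(F(x)-\nu),
\end{align}
\end{subequations}
with $c=\omega^{1-p}$ and $\tilde\alpha=\alpha\omega^p$. The Riccati state $d$ estimates $H^{-1}$, and $\nu$ is the state of a high-pass filter. Set
\begin{equation}
a=\frac{\tilde\alpha}{\omega}=\alpha\omega^{p-1},\qquad
\delta=\frac{4\omega_d}{a^2\omega}=\frac{4\omega_d}{\alpha^2}\,\omega^{1-2p},\qquad
\rho=\omega^{p-1}+\omega^{1-2p}.
\end{equation}
Both $a$ and $\delta$ are $O(\rho)$. The hypothesis $1/2<p<1$ says exactly that $\rho\to0$ as $\omega\to\infty$.

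We pass to the frame of the vehicle, invert the Riccati state, and scale by $H$:
\begin{equation}
\label{eq:coords}
z=\begin{bmatrix}\sin\omega_0t&-\cos\omega_0t\\ \cos\omega_0t&\sin\omega_0t\end{bmatrix}(x-x^*),
\qquad q=\frac1{Hd},\qquad r=\frac{\nu-F^*}{H}.
\end{equation}
Under Assumption~\ref{ass:F} we have $F(x)-\nu=Hy$, where $y=-r-\frac12|z|^2$. Since $c=\alpha/a$, system \eqref{eq:loop} on $D$ is equivalent to
\begin{subequations}
\label{eq:norm}
\begin{align}
\dot z&=J_0z+\Big[\frac{\alpha y}{aq}\sin\omega t+a\omega\cos\omega t\Big]e_2,
\qquad J_0=\begin{bmatrix}0&\omega_0\\-\omega_0&0\end{bmatrix},\\
\dot q&=-\omega_dq+\frac{8\omega_d}{a^2}\,y\cos2\omega t,\\
\dot r&=hy=-hr-\tfrac h2|z|^2 \label{eq:r}
\end{align}
\end{subequations}
on $\{q>0\}$. For the state $S=(z,q,r)$ and for $R>1$, define
\begin{equation}
K_R=\big\{|z|\le R,\ \ R^{-1}\le q\le R,\ \ |r|\le R^2\big\},\qquad
N=|z|+|q-1|+|r|.
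\end{equation}
Because $|z|=|x-x^*|$, we may also view $K_R$ as a fixed compact subset of $D$, and $N$ as a fixed function on $D$. The sets $K_R$ exhaust $D$, and $N$ measures the deviation from $\chi^*=(x^*,H^{-1},F^*)$.

The next proposition says that a solution of \eqref{eq:norm} is close to a curve that almost solves an averaged system.

\begin{proposition}
\label{prop:avg}
Let $R>1$, $p\in(1/2,1)$, and
\begin{equation}
\label{eq:f}
f(z,q,r)=\Big(J_0z-\frac{\alpha}{2q}z_2e_2,\ \ \omega_d(1-q),\ \ -hr-\tfrac h2|z|^2\Big).
\end{equation}
For large $\omega$, if a solution $S$ of \eqref{eq:norm} stays in $K_R$ on an interval $I$, then there is a $C^1$ curve $\bar S:I\to K_{2R}$ such that
\begin{equation}
\label{eq:avg}
\bar S=S+O(\rho),\qquad \dot{\bar S}=f(\bar S)+O(\rho)\qquad\text{on } I.
\end{equation}
\end{proposition}

The Appendix contains the proof.

\subsection{Analysis}

The first assertion below is \cite[Thm.~1]{TK}. The second is the estimate from which we derive it.

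\begin{theorem}[Newton source seeking]
\label{thm:main}
Let Assumption~\ref{ass:F} hold, let $\alpha,\omega_0,\omega_d,h>0$, and let $c=\omega^{1-p}$ and $\tilde\alpha=\alpha\omega^p$ with $p\in(1/2,1)$. Then the point $(x^*,H^{-1},F^*)$ is sGPUAS for \eqref{eq:loop} on $D=\{d>0\}$.

Moreover, for each $R>1$ there are $\lambda,C,\omega^*>0$, depending only on $R$ and the design constants, with the following property. If $\omega>\omega^*$ and $t_0\in\R$, every solution that starts in $K_R$ at time $t_0$ exists for all $t\ge t_0$, stays in the interior of $K_{3R}$, and satisfies
\begin{equation}
\label{eq:main}
N(t)\le5R\,e^{-\lambda(t-t_0)}N(t_0)+C\big(\omega^{p-1}+\omega^{1-2p}\big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S(t_0)=(z_0,q_0,r_0)\in K_R$, and let $[t_0,T)$ be the largest interval on which the solution exists and lies in the interior of $K_{3R}$. On this interval, Proposition~\ref{prop:avg} provides a curve $\bar S=(\bar z,\bar q,\bar r)$ in $K_{6R}$ that satisfies \eqref{eq:avg}. We estimate the three components in turn, writing $s=t-t_0$, and then show that $T=\infty$.

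\smallskip
\noindent\textbf{Step 1.} \underline{\textit{The Hessian estimate}:}

Integrating $\dot{\bar q}=\omega_d(1-\bar q)+O(\rho)$ and using $\bar q=q+O(\rho)$ gives
\begin{equation}
\label{eq:qb}
q(t)=1+(q_0-1)e^{-\omega_ds}+O(\rho).
\end{equation}

\noindent\textbf{Step 2.} \underline{\textit{The position}:}

Up to a forcing of size $O(\rho)$, the curve $\bar z$ is a harmonic oscillator with damping $k=\alpha/(2\bar q)\in[\alpha/(12R),3\alpha R]$. For $\mu\in(0,1]$, let $E=|\bar z|^2+\mu\bar z_1\bar z_2$. Then $\frac12|\bar z|^2\le E\le\frac32|\bar z|^2$ and
\begin{equation}
\dot E=-\big[\mu\omega_0\bar z_1^2+\mu k\bar z_1\bar z_2+(2k-\mu\omega_0)\bar z_2^2\big]+O(\rho)|\bar z| .
\end{equation}
The quadratic form in brackets has determinant $\mu\big(2k\omega_0-\mu(\omega_0^2+k^2/4)\big)$. Fix $\mu$ so small that this is positive for every $k$ in the above interval. By compactness, the form is then at least $3\lambda E$ for some constant $0<\lambda\le\min\{\omega_d,h/4\}$. Young's inequality gives $O(\rho)|\bar z|\le\lambda E+O(\rho^2)$, so $\dot E\le-2\lambda E+O(\rho^2)$. Integrating, taking square roots and using $\bar z=z+O(\rho)$, we get
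\begin{equation}
\label{eq:zb}
|z(t)|\le\sqrt3\,|z_0|e^{-\lambda s}+O(\rho).
\end{equation}

\noindent\textbf{Step 3.} \underline{\textit{The high-pass filter}:}

By \eqref{eq:zb}, $|z|^2\le3|z_0|^2e^{-2\lambda s}+O(\rho)$. Since $2\lambda\le h/2$, we have $\frac h2\int_0^se^{-h(s-\sigma)}e^{-2\lambda\sigma}\,\mathrm d\sigma\le e^{-2\lambda s}$. Variation of constants in \eqref{eq:r} therefore gives
\begin{equation}
\label{eq:rb}
|r(t)|\le\big(|r_0|+3|z_0|^2\big)e^{-2\lambda s}+O(\rho).
\end{equation}

\noindent\textbf{Step 4.} \underline{\textit{The bounds hold for all time}:}

Up to errors $O(\rho)$ that do not depend on $T$, the bounds \eqref{eq:qb}, \eqref{eq:zb} and \eqref{eq:rb} give $R^{-1}\le q\le R$, $|z|\le\sqrt3R$ and $|r|\le4R^2$. For large $\omega$, the solution thus stays on $[t_0,T)$ in $K_{5R/2}$, which is a compact subset of the interior of $K_{3R}$. Hence $T=\infty$. Adding the three bounds, and using $\sqrt3+3|z_0|\le5R$, yields \eqref{eq:main}.

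\smallskip
\noindent\textbf{Step 5.} \underline{\textit{Practical stability}:}

Given $\mathcal B$ and $\mathcal V$, choose $R>1$ with $\mathcal V\subset K_R$ and $\varepsilon>0$ with $\{N<\varepsilon\}\subset\mathcal B\cap\mathcal V$. Let $\mathcal W$ be the interior of $K_{3R}$ and let $\mathcal Q=\{N<\varepsilon/(10R)\}$. Increase $\omega^*$ so that $C\rho<\varepsilon/2$ for all $\omega>\omega^*$, and choose $t_1\ge0$ with $5Re^{-\lambda t_1}\max_{K_R}N<\varepsilon/2$. Property 1 of Definition~\ref{def:s} follows from Step 4, and properties 2 and 3 follow from \eqref{eq:main}.
\end{proof}

\begin{remark}
System \eqref{eq:norm} does not contain $H$. The Hessian invariance, which \cite{TK} reads from the linearized average, thus holds exactly and at every frequency: $H$ affects the path of the vehicle only through the initial values $q_0$ and $r_0$. These values do influence $R$, and hence the constants in \eqref{eq:main}. For large $\omega$, however, every solution from $K_R$ enters $K_2$. Restarted there, \eqref{eq:main} holds with a rate and a residual constant that depend on the design constants alone.
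\end{remark}

\begin{remark}
\label{rem:p}
The averaging lemma stated in \cite{TK} concerns vector fields $f_i$ that enter with amplitudes $\omega^{p_i}$. It requires $\partial\big(\partial(\partial f_i\,f_j)f_m\big)f_l\equiv0$ whenever $p_i+p_j+p_m+p_l\ge3$, where $\partial$ denotes the Jacobian \cite[Assumption~2]{TK}. The lemma is applied there in the coordinate $\tilde d=\ln d$. The field with amplitude $\omega^{2-2p}$ then points along $\tilde d$, with component $g=-8\omega_d\alpha^{-2}e^{\tilde d}(F-\nu)$. Taking this field four times gives $6g^4\not\equiv0$, while $4(2-2p)\ge3$ for $p\le5/8$. So that hypothesis fails for $p\in(1/2,5/8]$, a range that contains the value $p=0.61$ simulated in \cite{TK}. Theorem~\ref{thm:main} shows that the conclusion of \cite{TK} is nevertheless correct in this range.
\end{remark}

\section{Conclusion}

On a quadratic distance-dependent map, the stability of the Newton source seeker does not require higher-order averaging theory. Once the probing oscillations are subtracted from the position and from the reciprocal of the Riccati state, a symmetry reduces the averaging to one integration by parts. Three scalar estimates then give semiglobal practical stability on $\{d>0\}$ for all $p\in(1/2,1)$.

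\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Write $\tau=\omega t$ and subtract the two probing oscillations:
\begin{equation}
\xi=z-a\sin\tau\,e_2,\qquad w=q-\delta\eta\sin2\tau,\qquad\text{where } \eta=-r-\tfrac12|\xi|^2 .
\end{equation}
The curve $X=(\xi,w,r)$ equals $S+O(\rho)$, so it lies in $K_{2R}$ for large $\omega$. Expanding $|z|^2$ gives
\begin{equation}
\label{eq:y}
y=\eta-a\xi_2\sin\tau-\tfrac12a^2\sin^2\tau .
\end{equation}
We insert \eqref{eq:y} in \eqref{eq:norm}. Terms of order $1/a$ are kept exact, while in bounded terms we replace $(z,q)$ by $(\xi,w)$ at a cost of $O(\rho)$. This gives
\begin{align}
\dot\xi&=\frac{\sin\tau}{a}\,\frac{\alpha\eta}{q}\,e_2+J_0\xi-\frac{\alpha\xi_2}{w}\sin^2\tau\,e_2+O(\rho),\label{eq:xi}\\
\dot r&=h\eta+O(\rho).\label{eq:rr}
\end{align}
Consequently,
\[
\dot\eta=-\dot r-\xi^\top\dot\xi=-\frac{\sin\tau}{a}\,\frac{\alpha\eta\xi_2}{q}+O(1).
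\]
Since $2\omega\delta=8\omega_d/a^2$, the term of order $a^{-2}$ cancels in the equation for $w$:
\begin{align}
\dot w&=-\omega_dq+\frac{8\omega_d}{a^2}(y-\eta)\cos2\tau-\delta\dot\eta\sin2\tau\nonumber\\
&=\frac{\sin\tau}{a}\,\xi_2\Big(\frac{\alpha\delta\eta}{q}\sin2\tau-8\omega_d\cos2\tau\Big)
-\omega_d\big(w+4\sin^2\tau\cos2\tau\big)+O(\rho).\label{eq:w}
\end{align}

Now regard $\eta$ and $q=w+\delta\eta\sin2\tau$ as functions of $(X,\tau)\in K_{2R}\times\R$. On this set $q\ge1/(4R)$ for large $\omega$. Equations \eqref{eq:xi}--\eqref{eq:w} read
\begin{equation}
\label{eq:AB}
\dot X=\frac{\sin\tau}{a}A(X,\tau)+B(X,\tau)+O(\rho),
\end{equation}
where $A$ collects the displayed coefficients of $a^{-1}\sin\tau$ and $B$ collects the other displayed terms. Both are smooth and $2\pi$-periodic in $\tau$. They and their Jacobians in $X$ are $O(1)$ on $K_{2R}\times\R$. In particular, $\dot X=O(1/a)$.

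The key point is that $A$ depends on $\tau$ only through $\sin2\tau$ and $\cos2\tau$. Hence $A\sin\tau$ changes sign under $\tau\mapsto\tau+\pi$, and its mean in $\tau$ is exactly zero. The mean of $B$ is $f(X)$, because $\sin^2\tau$ has mean $1/2$ and $\sin^2\tau\cos2\tau$ has mean $-1/4$. Therefore
\begin{equation}
\Phi(X,\tau)=\frac1\omega\int_0^\tau\Big[\frac{\sin\sigma}{a}A(X,\sigma)+B(X,\sigma)-f(X)\Big]\mathrm d\sigma
\end{equation}
is $2\pi$-periodic in $\tau$. It follows that $\Phi$ and $\partial_X\Phi$ are $O\big(1/(a\omega)\big)=O(a\delta)$ on $K_{2R}\times\R$.

Define $\bar S(t)=X(t)-\Phi(X(t),\omega t)$. Then $\bar S=S+O(\rho)$, so $\bar S$ lies in $K_{2R}$ for large $\omega$. By \eqref{eq:AB},
\begin{equation}
\dot{\bar S}=\big(\dot X-\omega\,\partial_\tau\Phi\big)-\partial_X\Phi\,\dot X
=f(X)+O(\rho)+O(a\delta)\,O(1/a)=f(X)+O(\rho).
\end{equation}
Finally, $f$ is Lipschitz on $K_{2R}$, so $f(X)=f(\bar S)+O(\rho)$. This proves \eqref{eq:avg}.
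\end{proof}

\begin{thebibliography}{10}

\bibitem{Durr}
H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol.~49, no.~6, pp. 1538--1552, 2013.

\bibitem{GKN}
A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol.~48, no.~8, pp. 1759--1767, 2012.

\bibitem{Karimi}
F.~Karimi, M.~Mojiri, M.~Ghadiri-Modarres, and A.~Mohammadpour, ``Multivariable Newton-based extremum seeking with bounded update rates,'' arXiv:2609.28728, 2026.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Labar}
C.~Labar, E.~Garone, M.~Kinnaert, and C.~Ebenbauer, ``Newton-based extremum seeking: A second-order Lie bracket approximation approach,'' \emph{Automatica}, vol.~105, pp. 356--367, 2019.

\bibitem{McN}
P.~McNamee, Z.~Nili Ahmadabadi, and M.~Krsti\'c, ``Extremum seeking (ES) is practically stable whenever model-based ES is stable,'' arXiv:2507.15713, 2025.

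\bibitem{PE}
S.~Pokhrel and S.~A. Eisa, ``Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking,'' arXiv:2310.07092, 2023.

\bibitem{SD}
R.~Suttner and S.~Dashkovskiy, ``Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme,'' arXiv:2009.14676, 2020.

\bibitem{TK}
V.~Todorovski and M.~Krsti\'c, ``Newton nonholonomic source seeking for distance-dependent maps,'' arXiv:2307.11923, 2023.

\bibitem{Zhang}
C.~Zhang, D.~Arnold, N.~Ghods, A.~Siranosian, and M.~Krsti\'c, ``Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity,'' \emph{Systems \& Control Letters}, vol.~56, no.~3, pp. 245--252, 2007.

\end{thebibliography}

\end{document}
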